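# THE LINEARLY INVOLVED GENERALIZED MINIMAX CONCAVE MODEL VERSUS ITS OPTIMALLY TUNED CONVEX COUNTERPART: HIGH-SNR AND WORST-CASE GAINS IN PREDICTION ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we compare the linearly involved generalized minimax concave (GMC) model of [Abe, Yamagishi, Yamada'19], with the matrix designed there, against the convex model that it enhances. The criterion is the mean squared prediction error. The observation matrix and the norm are arbitrary, the linear operator has full row rank, and the noise is centered with finite variance and full support. We consider signals whose noiseless observation cannot be produced by the null space of the operator. First, if the optimally tuned convex model has any first-order gain over least squares as the noise vanishes, then the optimally tuned GMC model is strictly better at all sufficiently high signal-to-noise ratios (SNR), for every nonconvexity parameter in $(0,1)$. Second, at any noise level and any weight, every sufficiently small nonconvexity parameter strictly lowers the worst-case error over a given cone containing such a signal. No incoherence or restricted eigenvalue condition is needed. For total variation denoising in white Gaussian noise, we bound the high-SNR gain explicitly.

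***Index Terms***— Signal recovery, generalized minimax concave penalty function, convexity-preserving model, prediction error, total variation

## 1. INTRODUCTION

A standard way to recover $x_\star\in\mathbb R^n$ from $y=Ax_\star+\varepsilon\in\mathbb R^m$ is to solve

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \tfrac12\|y-Ax\|^2+\mu\Psi(Lx),\qquad \mu>0,\tag{1}$$

where $\Psi$ is a norm on $\mathbb R^l$ and $L\in\mathbb R^{l\times n}$ has rank $l$. The Lasso [2] and the one-dimensional total variation (TV) smoother [3] are of this type. A norm penalty shrinks large components, and convexity-preserving nonconvex penalties [4–6] aim to reduce this bias while keeping the whole cost convex. Building on the GMC penalty of Selesnick [6], Abe, Yamagishi, and Yamada [1] proposed

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \tfrac12\|y-Ax\|^2+\mu\Psi_B(Lx),\tag{2}$$

$$\Psi_B(w):=\Psi(w)-\min_{v\in\mathbb R^l}\Big[\Psi(v)+\tfrac12\|B(w-v)\|^2\Big],$$

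first for $\Psi=\|\cdot\|_1$ and later for general $\Psi$ [7]. They designed a matrix $B$, with a parameter $\theta\in[0,1]$, that makes (2) convex, and they asked whether (2) gives a better edge-preserving smoother than TV. Their evidence, like that in [8, 9], was numerical. In their experiment, the best weight was $750$ for (2) and $65$ for (1).

The theory known to us does not settle this question. For $A=L=\mathrm I_n$ and $\Psi=\|\cdot\|_1$, the two models reduce to firm and soft shrinkage, whose risks are compared in [10, 11]. For other $A$, the oracle property of the separable minimax concave penalty [12] and the error bounds for GMC penalties [13] need eigenvalue conditions, and they do not compare against the best weight in (1). The change-point guarantees of [14] concern a separable penalty in denoising. On the convex side, the high-SNR error of proximal denoising is known exactly [15], and its bias at strong signals is unavoidable [16]. This bias can be reduced by solving further problems after (1) [17, 18]; see also [19] on the prediction error of the Lasso. We therefore ask: *for general $A$, $L$, and $x_\star$, is (2) more accurate than (1) when both weights are chosen optimally?*

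Bias reduction alone does not give an answer. The solution of (2) can keep spurious components at every SNR (see Proposition 3), and with other convexity-preserving matrices $B$ it can be worse than that of (1) (see Theorem 3).

For the matrix $B$ of [1], we give two positive answers in terms of the prediction error $\mathbb E\|A(\hat x-x_\star)\|^2$. This is the usual mean squared error when $A^\mathsf TA=\mathrm I_n$. The noise is centered with finite variance and full support.

- Let $Ax_\star\notin A(\ker L)$ and $\theta\in(0,1)$. At high SNR, (2) is strictly better than optimally tuned (1), unless (1) has no first-order gain over least squares. In the strict case, the ratio of the two optimal weights diverges as the noise vanishes (Theorem 1).
- At any noise level and weight, (2) with small $\theta>0$ has a strictly smaller worst-case error than (1) over any given cone that contains such a signal (Theorem 2).

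The reason behind the first answer is that (2) cancels the *minimum-norm* subgradient of the penalty at the true signal. The remaining error is the projection of the noise onto a cone, and the minimum-norm property makes its mean square smaller than the error of (1). For TV denoising, this cone is explicit. The TV smoother pays a logarithm of the segment length for every jump, whereas (2) pays it only for segments between two jumps of equal sign (Section 4).

## 2. PRELIMINARIES

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $(t)_+:=\max\{t,0\}$, and $L^\dagger$ for the pseudo inverse. For a nonempty closed convex set $G$, $P_G$ is the projection onto $G$ and $\operatorname{dist}(w,G):=\|w-P_G(w)\|$. If $G$ is compact, $G[w]$ is the set of maximizers of $\langle\cdot,w\rangle$ over $G$. Thus

$$q=P_G(w)\iff q\in G[w-q].\tag{3}$$

A closed convex cone $K$ and its polar $K^\circ$ split every $w$ into orthogonal parts $P_K(w)$ and $P_{K^\circ}(w)$. In particular, $\operatorname{dist}(w,K^\circ)=\|P_K(w)\|$.

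### 2.2. Linearly Involved GMC Model

Define

$$\mathcal U:=A(\ker L),\qquad \mathcal Z:=\operatorname{ran}(A)\cap\mathcal U^\perp,\qquad \bar A:=P_{\mathcal Z}AL^\dagger ,$$

so that $\bar AL=P_{\mathcal Z}A$ and $\operatorname{ran}(\bar A)=\mathcal Z$.

**Fact 1** ([1, Propositions 1 and 2], [7, Proposition 1])**.** *The cost in (2) is convex for every $y$ if and only if $A^\mathsf TA-\mu L^\mathsf TB^\mathsf TBL\succeq \mathrm O$. This holds for*[^1]

$$\mu B^\mathsf TB=\theta\,\bar A^\mathsf T\bar A,\qquad\theta\in[0,1].\tag{4}$$

[^1]: The matrix $\bar A^\mathsf T\bar A$ is the Schur complement in [1, Proposition 2], written without coordinates.

Except in Theorem 3, we use (4) with $\theta\in[0,1)$. The case $\theta=0$ is (1), and there we also allow $\mu=0$ (least squares).

**Fact 2** (see [20])**.** *Let $f$ be a norm on a Euclidean space, with dual unit ball $C$. Then $\partial f(z)=C[z]=\{p\in C\mid\langle p,z\rangle=f(z)\}$. The function*

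$$e(z):=\min_v\Big[\mu f(v)+\tfrac\theta2\|z-v\|^2\Big]\tag{5}$$

*is convex and differentiable with $\nabla e(z)=P_{\mu C}(\theta z)$. For $\theta>0$, the minimum is attained at $v=z-\nabla e(z)/\theta$.*

**Assumption 1.** Whenever an expectation is taken, $\varepsilon=\sigma\xi$ with $\sigma>0$, where $\mathbb E\xi=0$, $\mathbb E\|\xi\|^2<\infty$, and the law of $\xi$ has support $\mathbb R^m$. We put $\bar\xi:=P_{\mathcal Z}\xi$ and $\kappa:=\mathbb E\|P_{\mathcal U}\xi\|^2$.

## 3. COMPARISON WITH THE CONVEX MODEL

### 3.1. Reduction to a denoising problem

Define a norm on $\mathcal Z$ by $f(z):=\min\{\Psi(w)\mid\bar Aw=z\}$, and let $C\subset\mathcal Z$ be its dual unit ball. Choose $0<c_1\le c_2$ such that $c_1\|z\|\le f(z)\le c_2\|z\|$. Then $C$ lies between the balls of radii $c_1$ and $c_2$ in $\mathcal Z$. With $e$ as in (5), put

$$\psi:=\mu f-e\ \ (\ge0),\qquad z_\star:=P_{\mathcal Z}Ax_\star .$$

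Note that $z_\star\ne0$ if and only if $Ax_\star\notin A(\ker L)$.

**Proposition 1.** *Problem (2) has a minimizer. Every minimizer $\hat x$ satisfies $A\hat x=P_{\mathcal U}y+\hat z$, where $\hat z$ is the unique $z\in\mathcal Z$ with*

$$P_{\mathcal Z}y-z+P_{\mu C}(\theta z)\in\mu\,\partial f(z).\tag{6}$$

Hence the risk

$$R(\mu,\theta):=\mathbb E\|A(\hat x-x_\star)\|^2=\kappa\sigma^2+\mathbb E\|\hat z-z_\star\|^2$$

does not depend on which minimizer is chosen.

**Definition 1.** Let $F:=\partial f(z_\star)$ and $p_\star:=P_F(0)$. Define

$$K:=\{h\in\mathcal Z\mid\langle h,p-p_\star\rangle\le0\ \ (\forall p\in F)\},$$

$$\delta:=\mathbb E\|P_K(\bar\xi)\|^2,\qquad\mathcal E(\lambda):=\mathbb E\operatorname{dist}^2(\bar\xi,\lambda F)\quad(\lambda\ge0).$$

The vector $p_\star$ is the minimum-norm dual certificate used in studies of support recovery [21, 22]. It satisfies $-p_\star\in K$, and $\|p_\star\|\ge c_1$ if $z_\star\neq0$. The risk of least squares is $\sigma^2(\kappa+\mathcal E(0))$.

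### 3.2. Comparison at high SNR

**Theorem 1** (Gain over the optimally tuned convex model)**.** *Let $z_\star\ne0$ and $\theta\in(0,1)$. Then $\mathcal E$ has a minimizer $\lambda_\star\in[0,\infty)$, and we have:*

*(a)* $\displaystyle\lim_{\sigma\to0}\sigma^{-2}\inf_{\mu\ge0}R(\mu,0)=\kappa+\mathcal E(\lambda_\star)$.

*(b)* $\displaystyle\lim_{\lambda\to\infty}\lim_{\sigma\to0}\sigma^{-2}R(\lambda\sigma,\theta)=\kappa+\delta$, *and* $\ \delta\le\mathcal E(\lambda_\star)-\lambda_\star^2\|p_\star\|^2$.

*(c) The conditions $\lambda_\star>0$, $\mathcal E(\lambda_\star)<\mathcal E(0)$, and "$F$ is not a singleton" are equivalent. If they hold, then for all sufficiently small $\sigma$,*

$$\inf_{\mu>0}R(\mu,\theta)\ \le\ \inf_{\mu\ge0}R(\mu,0)-\tfrac12\sigma^2\lambda_\star^2\|p_\star\|^2 .$$

*(d) Under the conditions in (c), weights that are optimal up to $o(\sigma^2)$ satisfy $\mu=O(\sigma)$ for (1) and $\mu/\sigma\to\infty$ for (2).*

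For Gaussian noise, the limit at a fixed ratio $\mu/\sigma$ that underlies (a) is due to Oymak and Hassibi [15]. Remark that $p_\star$ may lie on the relative boundary of $F$, so no irrepresentability is assumed. Nor must $x_\star$ be recoverable from $Ax_\star$. Part (d) is consistent with the large ratio of weights observed in [1].

**Example 1.** The gain can be a factor of order $m$. Let $L=\mathrm I_m$, $\Psi=\|\cdot\|_1$, and $\xi\sim\mathcal N(0,\mathrm I_m)$. Take $A=[e_1,\,-e_1+\eta e_2,\,e_3,\ldots,e_m]$ and $x_\star=e_1+e_2$, where $(e_i)$ is the standard basis and $\eta>0$. Then $F=\{1\}\times\{2/\eta\}\times[-1,1]^{m-2}$, so $\kappa=0$ and $\delta=2$. On the other hand,

$$\mathcal E(\lambda)=2+\lambda^2(1+4\eta^{-2})+(m-2)\,\mathbb E(|\xi_1|-\lambda)_+^2,$$

whose minimum tends to $m$ as $\eta\to0$.

For polyhedral norms such as $\|\cdot\|_1$, the limit in Theorem 1(b) is reached exactly on an interval of weights.

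**Proposition 2.** *Let $\Psi$ be polyhedral and $z_\star\ne0$. There exist $\alpha,\beta>0$, depending only on $(A,L,\Psi,x_\star)$, such that the following hold whenever $\theta\in(0,1)$, $\mu>0$, and $\alpha\|\varepsilon\|\le\mu\le\beta\theta$.*

*(a)* $\hat z=z_\star+P_K(P_{\mathcal Z}\varepsilon)$.

*(b) Every minimizer $x'$ of (1), with any weight, satisfies*

$$\|A(\hat x-x_\star)\|^2\le\|A(x'-x_\star)\|^2+\langle\varepsilon,p_\star\rangle_+^2/\|p_\star\|^2 .$$

In (b), the weight of (1) may be chosen with knowledge of $x_\star$ and $\varepsilon$. The estimate in (a) is a least-squares fit on a cone. It is closely related to the two-step debiasing of [18], with $p_\star$ in place of a subgradient computed from the noisy data.

### 3.3. Comparison at a fixed noise level

**Theorem 2** (Risk bound and worst-case gain)**.** *Fix $\sigma>0$ and $\mu>0$.*

*(a) For every $x_\star$ and $\theta\in[0,1)$,*

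$$R(\mu,\theta)\le\kappa\sigma^2+\frac{\sigma^2\mathcal E(\mu/\sigma)-2\theta\,\psi(z_\star)}{(1-\theta)^2}.$$

*(b) Let $\Theta\subset\mathbb R^n$ be closed under multiplication by positive scalars, with $A\Theta\not\subset A(\ker L)$. There exists $\theta_0>0$ such that*

$$\sup_{x_\star\in\Theta}R(\mu,\theta)<\sup_{x_\star\in\Theta}R(\mu,0)\qquad(0<\theta\le\theta_0).$$

*Moreover, the right-hand side attains its minimum over $\mu\ge0$. If this minimum is below the risk of least squares, then (2) with small $\theta>0$ is strictly better in the worst case than (1) with any weight.*

For $\theta=0$ and Gaussian noise, (a) is the bound of [15], which is sharp over the multiples of $x_\star$. The new negative term is proportional to the nonconvex penalty at the true signal. In (b), $\Theta$ can be the set of all signals with at most a given positive number of jumps, with no condition on their heights or positions. The number $\theta_0$ depends on all the data of the problem, and we do not quantify the gain.

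### 3.4. Why the choice of $B$ matters

For $A=\mathrm I_n$ and invertible $L$, Fact 1 allows $\mu L^\mathsf TB^\mathsf TBL=Q$ for any $\mathrm O\preceq Q\preceq\mathrm I_n$, and (4) corresponds to $Q=\theta\mathrm I_n$. For every other $Q$ with $\mathrm O\prec Q\prec\mathrm I_n$, some $L$ reverses the comparison at all small weights.

**Theorem 3.** *Let $A=\mathrm I_n$, $\Psi=\|\cdot\|_1$, and $\xi\sim\mathcal N(0,\mathrm I_n)$. Suppose that $\mathrm O\prec Q\prec\mathrm I_n$ is not a multiple of $\mathrm I_n$. There exist an invertible $L$, a signal $x_\star$, and $\mu_0>0$ such that the minimizer $\hat x$ of (2) with $\mu L^\mathsf TB^\mathsf TBL=Q$ satisfies*

$$\liminf_{\sigma\to0}\sigma^{-2}\inf_{0<\mu\le\mu_0}\mathbb E\|\hat x-x_\star\|^2\ \ge\ n-\tfrac12\ >\ \lim_{\sigma\to0}\sigma^{-2}\inf_{\mu\ge0}R(\mu,0).$$

## 4. APPLICATION TO EDGE-PRESERVING SMOOTHER

Let $A=\mathrm I_n$, $\Psi=\|\cdot\|_1$, and $L=D$, where $(Dx)_i=x_{i+1}-x_i$. Then (1) is the TV smoother, and (2) with (4) is the Moreau-enhanced TV smoother of [8].

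Suppose that $x_\star$ has $J\ge1$ jumps, the smallest of height $\Delta$, and constant segments of lengths $n_0,\ldots,n_J$. Call an inner segment a *step* if its two jumps have the same sign, and an *extremum* otherwise. Define $x_{\rm fit}$ segment by segment. On a step, it is the least-squares fit of $y$ that is monotone in the direction of the two jumps. On any other segment, it is the mean of $y$. Let $H_N:=\sum_{i=1}^N1/i$.

**Proposition 3.** *Let $\theta\in(0,1)$ and $\mu>0$.*

*(a) The minimizer of (2) equals $x_{\rm fit}$ if*

$$2\|\varepsilon\|_\infty\max_jn_j\ \le\ \mu\ \le\ \tfrac\theta4\,(\Delta-2\|\varepsilon\|_\infty)\min_jn_j .$$

*(b) There is a closed convex cone $T$, depending only on $x_\star$, such that for every $\varepsilon$ and every weight the TV smoother satisfies*

$$\|x_{\rm TV}-x_\star\|^2\ge\min\{\|P_T(\varepsilon)\|^2,\ \Delta^2/2\}.$$

*(c) For $\xi\sim\mathcal N(0,\mathrm I_n)$,*

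$$\kappa+\delta=\sigma^{-2}\,\mathbb E\|x_{\rm fit}-x_\star\|^2=\sum_{\rm steps}H_{n_j}+\#\{\text{other segments}\},$$

$$\kappa+\mathcal E(\lambda_\star)\ge\mathbb E\|P_T(\xi)\|^2\ge\sum_{\rm steps}H_{n_j}+\sum_{\rm extrema}H_{\lfloor n_j/2\rfloor}+\frac{H_{n_0}+H_{n_J}}2 .$$

For example, let all segments have length $N$ and let the jumps alternate in sign. At high SNR, the normalized risk of the optimally tuned TV smoother is at least $JH_{\lfloor N/2\rfloor}$, while (2) attains $J+1$. The interval in (a) is nonempty as soon as $\Delta\ge(2+8/\theta)\|\varepsilon\|_\infty$. For fixed $\theta$, the exact formula therefore applies with high probability to jumps of order $\sigma\sqrt{\log n}$. For upper bounds of logarithmic order on the TV risk, see [23].

## 5. CONCLUDING REMARK

For the matrix $B$ designed in [1] and signals with $Ax_\star\notin A(\ker L)$, we have shown two gains in prediction error. At high SNR, the linearly involved GMC model improves on its optimally tuned convex counterpart whenever the latter improves on least squares at first order (Theorem 1). At any noise level, small $\theta$ improves the worst case over a cone (Theorem 2). We do not claim a gain for each signal at every SNR. The comparison of $\mathbb E\|\hat x-x_\star\|^2$ for general $A$, which is the quantity plotted in [1, Fig. 1], remains open.

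## Appendix

### A. Proof of Proposition 1

Put $w=Lx$. Up to a term independent of $x$,

$$\|y-Ax\|^2=\|P_{\mathcal U}(y-Ax)\|^2+\|P_{\mathcal Z}y-\bar Aw\|^2 .$$

By (4), $\mu\Psi_B(w)=\mu\Psi(w)-e(\bar Aw)$. Adding a suitable element of $\ker L$ to $x$ makes the first term above zero without changing $w$. Minimizing next over $w$ with $\bar Aw=z$ leaves

$$\tfrac12\|P_{\mathcal Z}y-z\|^2+\mu f(z)-e(z).$$

Since $\nabla e$ is $\theta$-Lipschitz, this function is $(1-\theta)$-strongly convex on $\mathcal Z$. Its optimality condition is (6). ∎

### B. Three lemmas

**Lemma 1.** *Let $G\subset\mathcal Z$ be nonempty, compact, and convex. If $w_i-z_i+P_G(\theta z_i)\in G[z_i]$ for $i=1,2$, then $(1-\theta)\|z_1-z_2\|\le\|w_1-w_2\|$.*

*Proof.* The map $z\mapsto G[z]$ is monotone and $P_G$ is nonexpansive. Hence $0\le\langle w_1-w_2,z_1-z_2\rangle-(1-\theta)\|z_1-z_2\|^2$. ∎

**Lemma 2.** *For $w\in\mathcal Z$ and $\lambda\ge0$,*

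$$\operatorname{dist}^2(w,\lambda F)\ge\|P_K(w)\|^2-2\lambda\langle w,p_\star\rangle+\lambda^2\|p_\star\|^2 .\tag{7}$$

*Consequently, $\mathcal E(\lambda)\ge\delta+\lambda^2\|p_\star\|^2$.*

*Proof.* For $p\in F$, let $d:=\lambda(p-p_\star)$. Then $d\in K^\circ$, and $\langle d,p_\star\rangle\ge0$ because $p_\star=P_F(0)$. Now (7) follows from

$$\|w-\lambda p\|^2=\|w-d\|^2-2\lambda\langle w,p_\star\rangle+2\lambda\langle d,p_\star\rangle+\lambda^2\|p_\star\|^2$$

and $\|w-d\|\ge\operatorname{dist}(w,K^\circ)=\|P_K(w)\|$. The second claim uses $\mathbb E\bar\xi=0$. ∎

For $t>0$, $\lambda\ge0$, and $w\in\mathcal Z$, let $h(t,\lambda,w)$ be the unique solution $h$ of

$$w-h+P_{\lambda C}\big(\theta(tz_\star+h)\big)\in\lambda\,\partial f(tz_\star+h).\tag{8}$$

It satisfies $\|h-w\|\le2\lambda c_2$. Dividing (6) by $\sigma$ gives

$$\hat z-z_\star=\sigma\,h(1/\sigma,\mu/\sigma,\bar\xi).$$

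**Lemma 3.** *Let $t_j\to\infty$ and $\lambda_j\to\lambda\in[0,\infty)$. If $\theta=0$, then $h(t_j,\lambda_j,w)\to w-P_{\lambda F}(w)$. If $\theta\in(0,1)$, then $h(t_j,\lambda_j,w)$ converges to the unique solution $h_\lambda(w)$ of*

$$w-h+P_{\lambda F}(\theta h)\in(\lambda F)[h].\tag{9}$$

*For $w=\bar\xi$, the convergence also holds in mean square.*

*Proof.* We first show that if $s_j\to\infty$, $u_j\to u$, and $p_j\in\lambda_j\partial f(s_jz_\star+u_j)$ converges to $p$, then $p\in(\lambda F)[u]$. For every $p'\in F$,

$$\langle p_j-\lambda_jp',u_j\rangle\ge s_j\big(\lambda_jf(z_\star)-\langle p_j,z_\star\rangle\big)\ge0 .$$

The left-hand side is bounded, so $\langle p,z_\star\rangle=\lambda f(z_\star)$ and $p\in\lambda F$. Passing to the limit also gives $\langle p-\lambda p',u\rangle\ge0$, as required.

Let $h_j:=h(t_j,\lambda_j,w)$, and let $q_j$ be the projection in (8). Both sequences are bounded. Take a cluster point $(h,q)$. By the first step, $w-h+q\in(\lambda F)[h]$.

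If $\theta=0$, then $q=0$, and (3) gives $w-h=P_{\lambda F}(w)$. If $\theta>0$, then (3) gives $q_j\in\lambda_j\partial f(\theta t_jz_\star+\theta h_j-q_j)$. Hence $q\in(\lambda F)[\theta h-q]$, i.e., $q=P_{\lambda F}(\theta h)$, and $h$ solves (9). This solution is unique by Lemma 1. The last claim follows by dominated convergence. ∎

### C. Proof of Theorem 1

The function $\mathcal E$ is continuous and, by Lemma 2, coercive. Thus $\lambda_\star$ exists. Lemma 2 also gives the inequality in (b).

*(a)* Let $\theta=0$, $\sigma_j\to0$, and $\lambda_j:=\mu_j/\sigma_j\to\lambda\in[0,\infty]$. If $\lambda<\infty$, Lemma 3 gives $\sigma_j^{-2}R(\mu_j,0)\to\kappa+\mathcal E(\lambda)$.

If $\lambda=\infty$, we use $h(t,\lambda_j,w)=w-P_{\lambda_jC}(tz_\star+w)$. A point either lies in $\lambda_jC$ or is projected onto its boundary, so

$$\|h(1/\sigma_j,\lambda_j,w)\|\ge\min\{\|z_\star/\sigma_j+w\|,\ \lambda_jc_1\}-\|w\|\to\infty .$$

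By Fatou's lemma, $\sigma_j^{-2}R(\mu_j,0)\to\infty$. Every sequence of weights has a subsequence of one of these two types. This proves (a) and the claim on (1) in (d).

*(b)* By Lemma 3, the inner limit is $\kappa+\mathbb E\|h_\lambda(\bar\xi)\|^2$. Fix $w$ and put

$$g:=P_K(w),\qquad d_\lambda:=P_{\lambda(F-p_\star)}(w),\qquad g_\lambda:=w-d_\lambda .$$

The sets $\lambda(F-p_\star)$ increase with $\lambda$, and their union is dense in $K^\circ$. Hence $d_\lambda\to P_{K^\circ}(w)$ and $g_\lambda\to g$. Also $\|g_\lambda\|\le\|w\|$.

Since $\theta g-\lambda p_\star\in K$, we have

$$P_{\lambda F}(\theta g)=\lambda p_\star .\tag{10}$$

By (3), $\lambda p_\star+d_\lambda\in(\lambda F)[g_\lambda]$. Thus $g_\lambda$ solves (9) with $w$ replaced by $w+r$, where $r:=\lambda p_\star-P_{\lambda F}(\theta g_\lambda)$. By (10), $\|r\|\le\theta\|g_\lambda-g\|$. Lemma 1 yields

$$\|h_\lambda(w)-g\|\le\frac{\|r\|}{1-\theta}+\|g_\lambda-g\|\le\frac{\|g_\lambda-g\|}{1-\theta}.$$

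The right-hand side tends to zero and is at most $2\|w\|/(1-\theta)$. Hence $\mathbb E\|h_\lambda(\bar\xi)\|^2\to\delta$.

*(c)* If $F=\{p_\star\}$, then $\mathcal E(\lambda)=\mathcal E(0)+\lambda^2\|p_\star\|^2$ and $\lambda_\star=0$. If $F$ contains $p\ne p'$, then

$$\mathcal E(\lambda)\le\mathcal E(0)-2\lambda\,\mathbb E\max\{\langle\bar\xi,p\rangle,\langle\bar\xi,p'\rangle\}+\lambda^2c_2^2=\mathcal E(0)-\lambda\,\mathbb E|\langle\bar\xi,p-p'\rangle|+\lambda^2c_2^2 .$$

This is below $\mathcal E(0)$ for small $\lambda>0$, which proves the equivalence. The risk inequality follows from (a) and (b) by taking $\mu=\lambda\sigma$ with a fixed large $\lambda$.

*(d)* By (b) and Lemma 3, it suffices to show $\mathbb E\|h_\lambda(\bar\xi)\|^2>\delta$ for every finite $\lambda$. Inclusion (9) says that $h:=h_\lambda(w)$ minimizes the convex function

$$\Phi(u):=\tfrac{1-\theta}2\|u\|^2-\langle w,u\rangle+\max_{p\in\lambda F}\langle p,u\rangle+\tfrac1{2\theta}\operatorname{dist}^2(\theta u,\lambda F).$$

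Put $q:=P_{\lambda F}(\theta h)$. The maximum is attained by $w-h+q$ at $u=h$, and by $\lambda p_\star$ at $u=g$. Using (10), we find

$$\Phi(h)=-\tfrac12\|h\|^2+\tfrac1{2\theta}\|q\|^2,\qquad\Phi(g)=-\tfrac12\|g\|^2+\tfrac1{2\theta}\|\lambda p_\star\|^2 .$$

Since $\Phi(h)\le\Phi(g)$ and $\|q\|\ge\|\lambda p_\star\|$, we obtain $\|h_\lambda(w)\|\ge\|P_K(w)\|$ for all $w$.

As $F$ is not a singleton, there is $w\in K^\circ$ with $\|w\|>2\lambda c_2$. For this $w$, we have $P_K(w)=0$ and $h_\lambda(w)\ne0$. By continuity, the inequality is strict on an open set, which has positive probability. ∎

### D. Proof of Proposition 2

The set $C$ is a polytope. Hence there are $\rho,\alpha>0$ such that $\partial f(z_\star+h)=F[h]$ for $\|h\|\le\rho$, and $p_\star+d\in F$ for all $d\in K^\circ$ with $\|d\|\le1/\alpha$. Put

$$\beta:=\frac{\rho}{1/\alpha+\|p_\star\|},\qquad w:=P_{\mathcal Z}\varepsilon,\qquad g:=P_K(w).$$

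The assumption on $\mu$ gives $\|w\|+\mu\|p_\star\|/\theta\le\rho$.

*(a)* The vector $g-\mu p_\star/\theta$ lies in $K$ and has norm at most $\rho$. Thus $p_\star\in\partial f(z_\star+g-\mu p_\star/\theta)$, and (3) gives $P_{\mu C}(\theta(z_\star+g))=\mu p_\star$. Moreover, $w-g\in K^\circ$ is orthogonal to $g$ and has norm at most $\mu/\alpha$. Therefore

$$p_\star+(w-g)/\mu\in F[g]=\partial f(z_\star+g).$$

This is (6) for $z=z_\star+g$.

*(b)* Let $h':=P_{\mathcal Z}A(x'-x_\star)$, and let $\mu'$ be the weight in (1). If $\|h'\|>\rho$, then $\|h'\|\ge\|w\|\ge\|g\|$. Otherwise (6) with $\theta=0$ gives $w-h'\in\mu'F$. Minimizing the right-hand side of (7) over $\lambda\ge0$, we get $\|h'\|^2\ge\|g\|^2-\langle w,p_\star\rangle_+^2/\|p_\star\|^2$. Both estimates have the same error in $\mathcal U$. ∎

### E. Proof of Theorem 2

*(a)* Put $w:=\sigma\bar\xi$, $q:=P_{\mu C}(\theta z_\star)$, and $p:=P_{\mu F}(w)$. Then $z_\star$ solves (6) with $P_{\mathcal Z}y=z_\star+w$ replaced by $z_\star+p-q$. By Lemma 1,

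$$(1-\theta)^2\|\hat z-z_\star\|^2\le\|w-p+q\|^2=\operatorname{dist}^2(w,\mu F)+2\langle w,q\rangle-\big(2\langle p,q\rangle-\|q\|^2\big).\tag{11}$$

If $\theta=0$, then $q=0$. Otherwise let $v:=z_\star-q/\theta$ be the minimizer in (5). Since $\langle p,z_\star\rangle=\mu f(z_\star)$ and $\langle p,v\rangle\le\mu f(v)$,

$$2\langle p,q\rangle-\|q\|^2\ge2\theta\Big(\mu f(z_\star)-\mu f(v)-\tfrac\theta2\|z_\star-v\|^2\Big)=2\theta\psi(z_\star).$$

The vector $q$ is deterministic, so taking expectations in (11) proves (a).

*(b)* Let $Z$ be the closure of $P_{\mathcal Z}A\Theta$. For $z\in Z$, let $r_\theta(z)$ be $\mathbb E\|\hat z-z_\star\|^2$ at $z_\star=z$, and put $E(z):=\mathbb E\operatorname{dist}^2(w,\mu\partial f(z))$. The function $r_0$ is bounded and continuous. Let $M:=\sup_Zr_0$.

*Step 1: the supremum $M$ is not attained.* For $z\in Z\setminus\{0\}$, Lemma 3 gives $E(z)=\lim_{t\to\infty}r_0(tz)\le M$. For $\theta=0$, (11) reads $\|\hat z-z\|\le\operatorname{dist}(w,\mu\partial f(z))$. At $w=-z$, the left-hand side is $\|z\|$ and the right-hand side is at least $\|z\|+\mu f(z)/\|z\|$. By continuity and full support, $r_0(z)<E(z)$.

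Likewise, $r_0(0)=\mathbb E\operatorname{dist}^2(w,\mu C)<E(z)$, because $\partial f(z)\subset C$ and $0\in C\setminus\partial f(z)$. Hence $r_0<M$ on $Z$, and $M=\sup_{Z\setminus\{0\}}E>0$.

*Step 2: weak signals.* Let $\tau:=2M/(\mu c_1)$. By Step 1, the maximum of $r_0$ over the compact set $\{z\in Z\mid\|z\|\le\tau\}$ is below $M$. Let $\hat z_0$ be the solution of (6) for $\theta=0$. It solves (6) for $\theta>0$ with data $P_{\mathcal Z}y-P_{\mu C}(\theta\hat z_0)$. Lemma 1 gives

$$\|\hat z-\hat z_0\|\le\frac{\theta\|\hat z_0\|}{1-\theta}\le\frac{\theta(\tau+\|w\|)}{1-\theta}.$$

Thus $r_\theta\to r_0$ uniformly on this set as $\theta\to0$, and its maximum there is below $M$ for small $\theta$.

*Step 3: strong signals.* The function $s\mapsto\psi(sz)$ is nondecreasing on $[0,\infty)$, since its derivative is $\mu f(z)-\langle P_{\mu C}(\theta sz),z\rangle\ge0$. Also $e(z)\le\theta\|z\|^2/2$. For $\|z\|\ge\tau$ and $\theta\le\mu c_1/\tau$, it follows that

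$$\psi(z)\ge\psi(\tau z/\|z\|)\ge\mu c_1\tau-\theta\tau^2/2\ge M .$$

By (a) and $E(z)\le M$, all such $z\in Z$ satisfy

$$r_\theta(z)\le M\,\frac{1-2\theta}{(1-\theta)^2}<M .$$

Steps 2 and 3 prove the strict inequality.

Finally, regard $M=\sup_{Z\setminus\{0\}}E$ as a function of $\mu\ge0$. Its square root is $c_2$-Lipschitz, and $M\ge c_1^2\mu^2$ by Lemma 2. Hence it has a minimizer. This minimizer is positive if the minimum is below the value at $\mu=0$. ∎

### F. Proof of Theorem 3

Choose a unit vector $b$ that is not an eigenvector of $Q$. Then $Q^{-1}b$ is a positive multiple of $b+ca$, for some $c>0$ and some unit vector $a\perp b$. The vector $p_Q:=a-cb$ satisfies $\langle b,Q^{-1}p_Q\rangle=0$.

For $\tau>0$, choose an invertible $L$ whose rows satisfy

$$\ell_1+\cdots+\ell_{n-1}=a+\tfrac{\tau-c}2\,b,\qquad\ell_n=\tfrac{\tau+c}2\,b,$$

and put $x_\star:=L^{-1}(1,\ldots,1,0)^\mathsf T$. Then $f=\|L\cdot\|_1$, $\kappa=0$, and $F=\{a+tb\mid-c\le t\le\tau\}$. Hence

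$$\mathcal E(\lambda)=n-1+\lambda^2+\mathbb E(\xi_1-\lambda c)_+^2+\mathbb E(\xi_1-\lambda\tau)_+^2 .$$

The function $\lambda^2+\mathbb E(\xi_1-\lambda c)_+^2$ equals $1/2$ at $\lambda=0$ and has a negative derivative there. Taking first $\lambda$ small and then $\tau$ large gives $\mathcal E(\lambda)<n-\frac12$. By Theorem 1(a), this proves the second inequality.

The cost (2) is strongly convex. Its minimizer $\hat x$ is characterized by the existence of $v$ with

$$q:=Q(\hat x-v)\in\mu\partial f(v),\qquad y-\hat x+q\in\mu\partial f(\hat x).\tag{12}$$

In particular, $\|\hat x-y\|\le2\mu c_2$ and $\|\hat x-v\|\le\mu c_2\|Q^{-1}\|$. Choose $\mu_0$ so small that, for $\mu\le\mu_0$ and $\|\varepsilon\|\le\mu_0$, the first $n-1$ entries of $L\hat x$, $Lv$, $Ly$, and $L(y-\mu Q^{-1}p_Q)$ are positive. Then both subgradients in (12) lie in $\mu F$, so $y-\hat x$ is parallel to $b$.

If also $\langle\varepsilon,b\rangle\le0$, the last entries of $Ly$ and $L(y-\mu Q^{-1}p_Q)$ are equal and nonpositive. Then (12) holds with $\hat x=y$ and $v=y-\mu Q^{-1}p_Q$. Therefore, for either sign of $\langle\varepsilon,b\rangle$,

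$$\|\hat x-x_\star\|^2\ge\|\varepsilon\|^2-\langle\varepsilon,b\rangle_+^2\qquad(\mu\le\mu_0,\ \|\varepsilon\|\le\mu_0).$$

Taking expectations over the event $\|\varepsilon\|\le\mu_0$ and letting $\sigma\to0$ proves the first inequality. ∎

### G. Proof of Proposition 3

**Fact 3** ([24, Proposition 3.5])**.** *For $\xi\sim\mathcal N(0,\mathrm I_N)$, the mean squared norm of the projection of $\xi$ onto $\{h_1\le\cdots\le h_N\}$ is $H_N$. For the cone $\{0\le h_1\le\cdots\le h_N\}$, it is $H_N/2$.*

Here $\mathcal U$ consists of the constant vectors and $C=D^\mathsf T[-1,1]^{n-1}$. Since $P_{\mu C}$ and $\partial\|D\cdot\|_1$ ignore constants, we may read (6) in $\mathbb R^n$, with $y$ and $\hat x$ in place of $P_{\mathcal Z}y$ and $\hat z$.

With $u_0=u_n=0$, we have $(D^\mathsf Tu)_i=u_{i-1}-u_i$. The set $F$ consists of the vectors $D^\mathsf Tu$ with $\|u\|_\infty\le1$ and $u_i=\operatorname{sign}(Dx_\star)_i$ at the jumps. Hence $p_\star=D^\mathsf Tu$, where from now on $u$ interpolates these prescribed values linearly. On the $j$-th segment, $p_\star$ is constant with modulus at most $2/n_j$.

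Inside a step, $u$ equals the sign of its jumps. Inside any other segment, $|u_i|<1$. So $K\oplus\mathcal U$ consists of the vectors that are monotone on each step, in the direction of its jumps, and constant on each other segment. It follows that $g:=x_{\rm fit}-x_\star=P_{K\oplus\mathcal U}(\varepsilon)$. Fact 3 gives the first line of (c).

*(a)* Each entry of $g$ is an average of entries of $\varepsilon$, so $\|g\|_\infty\le\|\varepsilon\|_\infty$. By the upper bound on $\mu$, neither $x_{\rm fit}$ nor $x_{\rm fit}-\mu p_\star/\theta$ reverses the sign of a jump of $x_\star$. Thus $p_\star\in\partial f(x_{\rm fit}-\mu p_\star/\theta)$, and (3) gives $P_{\mu C}(\theta x_{\rm fit})=\mu p_\star$.

Write $\varepsilon-g=D^\mathsf T\omega$. The residual sums to zero on each segment, so $\omega$ vanishes at the jumps. At the $i$-th inner position of the $j$-th segment,

$$\frac{|\omega|}{\mu}\le\frac{2\|\varepsilon\|_\infty\min\{i,n_j-i\}}{\mu}\le\frac{\min\{i,n_j-i\}}{n_j}.$$

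Outside the steps, this is at most $1-|u|$. On a step, it is at most $1/2$, and the optimality conditions of monotone regression give $u\omega\le0$, with $\omega=0$ wherever $Dg\ne0$. Hence $u+\omega/\mu\in\partial\|\cdot\|_1(Dx_{\rm fit})$. Applying $\mu D^\mathsf T$ gives (6).

*(b)* Let $T$ be the product of the following cones, where $s=\pm1$.

- On a step with jumps of sign $s$: $sh$ is nondecreasing.
- On an extremum entered by a jump of sign $s$: $sh\le0$, and $sh$ is nondecreasing on the first $\lfloor n_j/2\rfloor$ entries and nonincreasing on the others.
- On the first segment, followed by a jump of sign $s$: $sh$ is nondecreasing and nonnegative.
- On the last segment, entered by a jump of sign $s$: $sh$ is nondecreasing and nonpositive.

The value $\max_{p\in F}\langle p,h\rangle$ is the sum over the segments of

$$s_{\rm left}h_{\rm first}-s_{\rm right}h_{\rm last}+\sum_{\rm inner}|h_{i+1}-h_i|,$$

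where $s_{\rm left}$ and $s_{\rm right}$ are the signs of the adjacent jumps, taken as zero at the two ends of the signal. For $h\in T$, this term equals $0$, $2\max(sh)$, $-sh_{\rm first}$, and $sh_{\rm last}$ in the four cases. All are nonpositive. Thus $F\subset T^\circ$, and

$$\operatorname{dist}(\varepsilon,\lambda F)\ge\|P_T(\varepsilon)\|\qquad(\lambda\ge0).\tag{13}$$

If $\|x_{\rm TV}-x_\star\|^2<\Delta^2/2$, then $x_{\rm TV}$ has every jump of $x_\star$ with the correct sign. In that case $y-x_{\rm TV}\in\mu'F$, where $\mu'$ is its weight, and (13) proves (b).

*(c)* Since $\kappa+\mathcal E(\lambda)=\mathbb E\operatorname{dist}^2(\xi,\lambda F)$, the second line follows from (13) and from Fact 3 applied to each factor of $T$. ∎

## 6. REFERENCES

[1] J. Abe, M. Yamagishi, and I. Yamada, "Convexity-edge-preserving signal recovery with linearly involved generalized minimax concave penalty function," *Proc. IEEE ICASSP*, 2019.

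[2] R. Tibshirani, "Regression shrinkage and selection via the lasso," *J. R. Statist. Soc. B*, vol. 58, pp. 267–288, 1996.

[3] L. I. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms," *Physica D*, vol. 60, pp. 259–268, 1992.

[4] A. Blake and A. Zisserman, *Visual Reconstruction*, MIT Press, 1987.

[5] M. Nikolova, "Estimation of binary images by minimizing convex criteria," *Proc. IEEE Int. Conf. Image Process.*, vol. 2, pp. 108–112, 1998.

[6] I. Selesnick, "Sparse regularization via convex analysis," *IEEE Trans. Signal Process.*, vol. 65, pp. 4481–4494, 2017.

[7] J. Abe, M. Yamagishi, and I. Yamada, "Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition," *Inverse Problems*, vol. 36, 035012, 2020.

[8] I. Selesnick, "Total variation denoising via the Moreau envelope," *IEEE Signal Process. Lett.*, vol. 24, pp. 216–220, 2017.

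[9] H. Du and Y. Liu, "Minmax-concave total variation denoising," *Signal, Image and Video Processing*, vol. 12, pp. 1027–1034, 2018.

[10] H.-Y. Gao and A. G. Bruce, "WaveShrink with firm shrinkage," *Statist. Sinica*, vol. 7, pp. 855–874, 1997.

[11] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, vol. 59, pp. 3396–3433, 2013.

[12] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, pp. 894–942, 2010.

[13] X. Liu, A. J. Molstad, and E. C. Chi, "A convex-nonconvex strategy for grouped variable selection," *Electron. J. Statist.*, vol. 17, 2023.

[14] M. Malek-Mohammadi, C. R. Rojas, and B. Wahlberg, "A class of nonconvex penalties preserving overall convexity in optimization-based mean filtering," *IEEE Trans. Signal Process.*, vol. 64, pp. 6650–6664, 2016.

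[15] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," *Found. Comput. Math.*, vol. 16, pp. 965–1029, 2016.

[16] P. C. Bellec, "The noise barrier and the large signal bias of the Lasso and other convex estimators," arXiv:1804.01230, 2018.

[17] S. Osher, M. Burger, D. Goldfarb, J. Xu, and W. Yin, "An iterative regularization method for total variation-based image restoration," *Multiscale Model. Simul.*, vol. 4, pp. 460–489, 2005.

[18] E.-M. Brinkmann, M. Burger, J. Rasch, and C. Sutour, "Bias reduction in variational regularization," *J. Math. Imaging Vis.*, vol. 59, pp. 534–566, 2017.

[19] G. Liu, "Prediction suboptimality of the Lasso in sparse linear regression," arXiv:2601.10100, 2026.

[20] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[21] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inf. Theory*, vol. 50, pp. 1341–1344, 2004.

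[22] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Found. Comput. Math.*, vol. 15, pp. 1315–1355, 2015.

[23] A. Guntuboyina, D. Lieu, S. Chatterjee, and B. Sen, "Adaptive risk bounds in univariate total variation denoising and trend filtering," *Ann. Statist.*, vol. 48, pp. 205–229, 2020.

[24] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, pp. 224–294, 2014.
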